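# Anchored Gaussian process tensor estimator and its minimax optimality in order, rank and radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression on a sum of $d$ products of $K$ functions, each lying in a ball of radius $R$ of a reproducing kernel Hilbert space with entropy exponent $s$. Kanagawa et al. (2016) proved the rate $(3R\vee1)^{2(K-1)}dK\,n^{-1/(1+s)}$ for a Gaussian process estimator. We show that both the exponential factor and the linear factor $K$ can be improved. Centering the processes at a randomly chosen input gives the rate $dR^{2Ks/(1+s)}(K/n)^{1/(1+s)}+dK/n$ for every design, without knowledge of $d$, $R$ or $s$. The rate follows from an oracle inequality with leading constant one. A matching lower bound determines the worst-case minimax risk for all parameter values, up to constants depending only on $s$. For a fixed kernel and independent inputs, we also find the exact asymptotic constant.

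## 1. Introduction

Low rank tensors describe interactions among several data sources with few parameters, as in multi-task learning (Romera-Paredes et al., 2013). For linear tensor models, risk bounds are available for convex relaxations (Tomioka et al., 2011) and for Bayes estimators (Suzuki, 2015). The Bayesian bounds need no strong convexity of the design.

Signoretto et al. (2013) replaced the linear factors by elements of reproducing kernel Hilbert spaces (RKHSs). Kanagawa et al. (2016) put a centered Gaussian process prior on each factor. For rank $d$, order $K$, radius $R$ and a common entropy exponent $s$, their main theorem bounds the risk by a multiple of
$$
(3R\vee1)^{2(K-1)}\,dK\,n^{-\frac1{1+s}}. \tag{1}
$$
They also proved a lower bound of order $dKn^{-1/(1+s)}$ for sufficiently large $R$. Suzuki et al. (2016) later obtained a rate of the latter form, up to a logarithm, for well initialized alternating minimization. These results settle the exponent of $n$. They leave an exponential gap in $K$, and they suggest that a product costs at least as much as its $K$ factors estimated separately.

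In this paper, we close the gap and show that a product costs less than that. We construct a Bayes estimator whose risk is at most a multiple of
$$
R^{\frac{2Ks}{1+s}}\,dK^{\frac1{1+s}}\,n^{-\frac1{1+s}}+\frac{dK}{n}. \tag{2}
$$
For unit balls, the factor $9^{K-1}K$ in (1) becomes $K^{1/(1+s)}$. The sup-norm small ball assumption behind (1) is not needed, and the underlying oracle inequality holds for an arbitrary regression function.

We then extend the bound to random designs and prove that the leading term of (2) is sharp in all its parameters at once. Finally, in the setting of the lower bound of Kanagawa et al., with a common kernel, we compute the minimax risk up to a factor $1+o(1)$.

## 2. Problem formulation

We observe
$$
y_i=f^*(x_i)+\epsilon_i,\qquad x_i=(x_i^{(1)},\dots,x_i^{(K)})\in\mathcal X_1\times\dots\times\mathcal X_K,\qquad i=1,\dots,n,
$$
with i.i.d. noise. Unless stated otherwise, the inputs are fixed and arbitrary, and the loss is measured by $\|f\|_n^2=\frac1n\sum_if(x_i)^2$.

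For $r\le d_{\max}$ and $k\le K$, let $\kappa_{r,k}$ be a kernel on $\mathcal X_k$ with RKHS $\mathcal H_{r,k}$. The tensor model consists of the functions
$$
f(x)=\sum_{r=1}^d\prod_{k=1}^Kf_{r,k}(x^{(k)}),\qquad f_{r,k}\in\mathcal H_{r,k},\quad 1\le d\le d_{\max}. \tag{3}
$$
We call $A_r=\prod_k\|f_{r,k}\|_{\mathcal H_{r,k}}$ the *amplitude* of the $r$-th term. Let $\mathcal F(d,A)$ be the set of functions (3) with all $A_r\le A$. By rescaling the factors, $\mathcal F(d,R^K)$ is exactly the class of Kanagawa et al., in which every factor has norm at most $R$.

**Relation to the additive model.** The following picture motivates the results. Take $K$ factors in unit balls, with kernels bounded by one. Their product can be of constant size at a point $z$ only if the factors are close, up to sign, to the kernel sections at $z$. More precisely, the *sum* of the $K$ squared RKHS distances must be bounded. The product then resembles an additive model whose $K$ components share one unit of squared norm. Such a model has risk of order $(K/n)^{1/(1+s)}$, whereas $K$ separate units would give $Kn^{-1/(1+s)}$.

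## 3. Estimation of nonlinear tensor model

### 3.1. Anchored Gaussian process prior

Fix a temperature $\beta>0$. Draw a rank $d\in\{1,\dots,d_{\max}\}$ with probability proportional to $2^{-d}$. For each $r\le d$, draw the following objects independently:

- an *anchor* $z$, uniform on $\{1,\dots,n\}$;
- a precision $t\in\{1,2,\dots\}$, with probability $2^{-t}$;
- a coefficient $a=\pm2^\ell\sqrt{\beta/n}$, $\ell=0,1,\dots$, each signed value having probability $3^{-\ell-1}$;
- centered Gaussian processes $W_1,\dots,W_K$ with covariances $\kappa_{r,1},\dots,\kappa_{r,K}$.

Set
$$
g_r(x)=a\prod_{k=1}^K\Big(\kappa_{r,k}(x_z^{(k)},x^{(k)})+t^{-1/2}W_k(x^{(k)})\Big),\qquad g=\sum_{r=1}^dg_r .
$$
We write $\Pi$ for this prior and $\Pi_r$ for the prior of the $r$-th term. All $K$ factors of a term use the same anchor, so its cost is paid once. The prior depends on the inputs but not on the outputs.

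### 3.2. The posterior distribution and the estimator

Our estimator is the mean of the quasi-posterior:
$$
\Pi(\mathrm dg\mid D_n)\propto\exp\Big\{-\frac1\beta\sum_{i=1}^n(y_i-g(x_i))^2\Big\}\Pi(\mathrm dg),\qquad \hat f=\int g\,\Pi(\mathrm dg\mid D_n),
$$
where $D_n$ denotes the data. Given all other variables, each factor is still Gaussian. The Gibbs updates of Kanagawa et al. therefore apply after shifting the prior mean. We make no claim about their mixing time.

## 4. Convergence rate analysis

We first give the upper bounds and then show their optimality. All proofs are in the supplementary material. The constants $c_s,C_s>0$ depend only on $s$.

### 4.1. Upper bound for fixed design

The noise condition is that of Dalalyan & Tsybakov (2008), also used by Kanagawa et al.

**Assumption 1** *The noise has mean zero, finite variance and distribution function $F_\epsilon$. There is a bounded function $g_\epsilon$ such that $\mathrm E[\epsilon_1\mathbf 1\{\epsilon_1>u\}]\,\mathrm du=g_\epsilon(u)\,\mathrm dF_\epsilon(u)$.*

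For $N(0,\sigma^2)$ noise, $g_\epsilon=\sigma^2$. Next, we normalize the kernels.

**Assumption 2** *$\sup_x\kappa_{r,k}(x,x)\le1$ for all $r,k$.*

Let $G_{r,k}$ be the Gram matrix of $\kappa_{r,k}$ on the inputs, and let $\mu_{r,k,1}\ge\mu_{r,k,2}\ge\cdots$ be the eigenvalues of $G_{r,k}/n$. Define
$$
\Gamma_r(\lambda)=\sum_{k=1}^K\sum_j\log\Big(1+\frac{\mu_{r,k,j}}\lambda\Big),
$$
$$
\mathcal R_r(A,\lambda)=8A^2\lambda+\frac\beta n\Big\{8\Gamma_r(\lambda)+13K+2\log\Big(1+\frac{nA^2}\beta\Big)\Big\}.
$$

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\beta\ge4\|g_\epsilon\|_\infty$. For every $f^*$, every $f$ of the form (3) and all $\lambda_1,\dots,\lambda_d\in(0,1]$,*
$$
\mathrm E\|\hat f-f^*\|_n^2\le\|f-f^*\|_n^2+\sum_{r=1}^d\mathcal R_r(A_r,\lambda_r).
$$

The essential point is that the term $A_r^2\lambda_r$ carries no factor $K$. To obtain a rate, we assume polynomial decay.

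**Assumption 3** *There are $0<s<1$ and $b\ge1$ such that $\mu_{r,k,j}\le(b/j)^{1/s}$ for all $r,k,j$.*

Kanagawa et al. assume that the $\delta$-entropy of each unit ball in $\|\cdot\|_n$ is at most $C_0\delta^{-2s}$. This implies Assumption 3 with $b=1\vee(4^sC_0/\log2)$. Indeed, on the design the unit ball contains a $j$-dimensional ball of radius $\sqrt{\mu_{r,k,j}}$, and covering it at half that radius takes at least $2^j$ balls.

**Corollary 2** *In Theorem 1, suppose also that Assumption 3 holds and that $f^*$ has the form (3) with rank $d^*$ and amplitudes $A_r$. Then*
$$
\mathrm E\|\hat f-f^*\|_n^2\le C_s\Big\{\sum_{r=1}^{d^*}A_r^{\frac{2s}{1+s}}\Big(\frac{bK\beta}n\Big)^{\frac1{1+s}}+\frac{d^*K\beta}n\Big\}.
$$

Taking $A_r\le R^K$ gives (2). The power of $R$ is now $2Ks/(1+s)<K$, compared with $2(K-1)$ in (1).

Theorem 1 also covers unequal exponents $s_{r,k}$ in Assumption 3. It then gives
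$$
\mathrm E\|\hat f-f^*\|_n^2\le C\sum_{r=1}^{d^*}\sum_{k=1}^K\Big\{A_r^{\frac{2s_{r,k}}{1+s_{r,k}}}\Big(\frac\beta n\Big)^{\frac1{1+s_{r,k}}}+\frac\beta n\Big\}, \tag{4}
$$
where $C$ depends only on $b$ and on the smallest and largest exponents. Thus, for $K\ge2$, the general form of Theorem 1 of Kanagawa et al. is improved as well.

### 4.2. Upper bound for random design

Now let the inputs be i.i.d. from an arbitrary unknown law $P$, and let the noise be $N(0,\sigma^2)$ and independent of them. We take the kernels measurable and the RKHSs separable. Suppose that $|f^*|\le B$, and write $[g]$ for $g$ clipped to $[-B,B]$.

To predict at $x$, put $N=n+1$ and $x_N=x$. Build the prior from $x_1,\dots,x_N$ with $\beta=2\sigma^2+8B^2$, and set
$$
w_i(\mathrm dg)\propto\exp\Big\{-\frac1\beta\sum_{j<i}(y_j-[g](x_j))^2\Big\}\Pi(\mathrm dg),\qquad \tilde f(x)=\frac1N\sum_{i=1}^N\int[g](x)\,w_i(\mathrm dg).
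$$

**Theorem 3** *Under Assumption 2, the inequality of Theorem 1 holds for $\tilde f$ in the norm of $L_2(P)$, with $n$ replaced by $n+1$ and with $\mu_{r,k,j}$ the eigenvalues of the integral operator of $\kappa_{r,k}$ under $P$.*

Corollary 2 carries over in the same way. The components of the input may be arbitrarily dependent.

### 4.3. Minimax lower bound

We return to fixed inputs, with $N(0,\sigma^2)$ noise. Define
$$
\mathfrak M=\sup\ \inf_{\check f}\ \sup_{f^*\in\mathcal F(d,A)}\mathrm E\|\check f-f^*\|_n^2 .
$$
The outer supremum runs over all designs and kernels satisfying Assumptions 2 and 3, and the infimum over all estimators. Thus $\mathfrak M$ is the best guarantee possible under these assumptions.

**Theorem 4** *For all integers $n,d,K\ge1$ and all $A,\sigma>0$, $b\ge1$, we have $c_s\psi\le\mathfrak M\le C_s\psi$, where*
$$
\psi=\min\Big\{dA^{\frac{2s}{1+s}}\Big(\frac{bK\sigma^2}n\Big)^{\frac1{1+s}},\ \ \frac{dA\sigma}{\sqrt n},\ \ d^2A^2,\ \ \sigma^2\Big\}.
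$$
*When the first term is the smallest, $\hat f$ with $\beta=4\sigma^2$ attains the upper bound.*

The other three terms are attained by kernel ridge regression, by zero, and by the observations themselves. The first term is below the second exactly when $bK<(nA^2/\sigma^2)^{(1-s)/2}$. Beyond this order, linear estimators are optimal in the worst case, up to constants.

### 4.4. Exact minimax risk for a fixed kernel

The least favorable kernels in Theorem 4 depend on $n$ and $K$. The factor $K^{1/(1+s)}$ also appears for a fixed kernel, in the product design used by Kanagawa et al. for their lower bound.

**Assumption 4** *The inputs are i.i.d. with $x^{(k)}=(x_{1,k},\dots,x_{d,k})$. The $dK$ coordinates $x_{r,k}$ are independent, with a known law $P_0$ of full support on a compact metric space. Each $\kappa_{r,k}$ is one continuous kernel $\kappa$, with $\kappa(x,x)\le1$, applied to $x_{r,k}$. The eigenvalues of $\kappa$ in $L_2(P_0)$ satisfy $\mu_j=(1+o(1))(b/j)^{1/s}$ for some $b>0$ and $0<s<1$. The noise is $N(0,\sigma^2)$ and independent of the inputs.*

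With the convention $0^0=1$, put
$$
I_s=\frac s{(1+s)(1+2s)},\qquad A_*=A\Big\{\mu_1\Big(1-\frac1K\Big)\Big\}^{\frac{K-1}2}.
$$

**Theorem 5** *Under Assumption 4, for fixed $d,K,A,\sigma$ and $n\to\infty$,*
$$
\inf_{\check f}\sup_{f^*\in\mathcal F(d,A)}\mathrm E\|\check f-f^*\|_{L_2(P)}^2=(1+o(1))\,\frac{1+s}s\,dA_*^{\frac{2s}{1+s}}\Big(\frac{I_s\,bK\sigma^2}n\Big)^{\frac1{1+s}}.
$$

For $d=K=1$, this is the formula of Pinsker (1980).

**Remark 6** *These results agree with the lower bound $dKn^{-1/(1+s)}$ of Kanagawa et al. That bound assumes $R\ge(1+c_1)/c_1$ for a constant $0<c_1\le\sqrt{\mu_1}$. Then $\sqrt{\mu_1}R>1$, and Theorem 5 with $A=R^K$ shows that the true leading constant grows exponentially in $K$. At the critical radius $R=\mu_1^{-1/2}$, it has order $K^{1/(1+s)}$.*

## 5. Related work

The closest work is Kanagawa et al. (2016). We take from it the model, the quasi-posterior and the use of the PAC-Bayes bound of Dalalyan & Tsybakov (2008). Their proof uses small ball probabilities of centered processes. Ours uses a shared anchor and an unbiased Gaussian perturbation of the factors. Suzuki et al. (2016) give a computational guarantee, which we do not, but they need conditions on the design and a starting point near the truth. Imaizumi & Hayashi (2016) study a related Bayes estimator for tensor-valued inputs. Michel & Nouy (2020) bound the risk of tensor networks through their number of parameters. To our knowledge, no earlier bound for this class has the sharp dependence on $K$ and $R$.

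Two ideas from other fields are close to the anchor. Noiseless recovery of a rank one function from chosen queries begins by finding a point where the function does not vanish (Bachmayr et al., 2014; Krieg & Rudolf, 2017). Bakshi et al. (2024) use the fact that product quantum states with large overlap are close in an $\ell_2$ distance over their factors.

Several of our tools are standard. Lemma A.1 is the Gaussian calculation behind log-determinant regret bounds (Seeger et al., 2008). Theorem 3 uses progressive mixtures (Catoni, 2004; Juditsky et al., 2008) with a prior that depends symmetrically on the inputs, as in Qian et al. (2024). The lower bounds use the van Trees inequality (Gill & Levit, 1995). Theorem 5 uses Pinsker's weights and prior; see Horowitz et al. (2006) for sharp constants in additive models. Lemma D.1 is known as the maximal product overlap of the W state (Wei & Goldbart, 2003).

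## 6. Conclusion and discussion

We determined how the minimax risk of nonparametric tensor regression depends on order, rank and radius. At a given amplitude, the order enters through $K^{1/(1+s)}$, and an anchored Gaussian process prior attains this rate adaptively.

Some questions remain open. We do not know whether the centered prior attains the same rate. The lower bound in Theorem 4 uses different kernels for different terms, so the dependence on $d$ may be smaller when the terms share their kernels. We have also not treated factors in interpolation spaces, which are the subject of Theorem 2 of Kanagawa et al.

# Supplementary material

## A. Proofs of Theorem 1 and Corollary 2

Only values on the design matter here, so we treat each factor as a vector in $\mathbb R^n$.

We use Theorem 1 of Dalalyan & Tsybakov (2008). Under Assumption 1 and $\beta\ge4\|g_\epsilon\|_\infty$, it states that every probability measure $\rho$ on the parameter space satisfies
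$$
\mathrm E\|\hat f-f^*\|_n^2\le\int\|g-f^*\|_n^2\,\mathrm d\rho+\frac\beta n\mathrm{KL}(\rho\|\Pi). \tag{5}
$$
The theorem requires each $g(x_i)$ to have a finite second moment under every quasi-posterior. This holds because $g(x_i)^2e^{-(y_i-g(x_i))^2/\beta}$ is bounded in $g$.

**Lemma A.1** *Let $\kappa$ be a kernel with $\kappa(x,x)\le1$, RKHS $\mathcal H$ and Gram matrix $G$. For $t,\lambda>0$, put $\gamma=\log\det(I+G/(n\lambda))$ and let $Z\sim N\big(0,t^{-1}G(I+G/(n\lambda))^{-1}\big)$. Then, for every $h\in\mathcal H$,*
$$
\mathrm EZ_i^2\le\frac1t,\qquad \mathrm E\|Z\|_n^2\le\frac{\lambda\gamma}t,\qquad \mathrm{KL}\big(\mathrm{Law}(h+Z)\,\|\,N(0,G/t)\big)\le\frac{t\|h\|_{\mathcal H}^2+\gamma}2 .
$$

*Proof.* The covariance of $Z$ is at most $G/t$, which gives the first bound. Let $\mu_j$ be the eigenvalues of $G/n$, and put $\gamma'=\sum_j\mu_j/(\mu_j+\lambda)$, so that $0\le\gamma'\le\gamma$. Then $\mathrm E\|Z\|_n^2=\lambda\gamma'/t$.

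The vector $\mathbf h$ of values of $h$ lies in the range of $G$. Moreover, $\mathbf h^\top G^+\mathbf h$ is the squared norm of its minimal interpolant, hence at most $\|h\|_{\mathcal H}^2$. The Gaussian formula on that range gives the divergence $\frac12(t\,\mathbf h^\top G^+\mathbf h+\gamma-\gamma')$. ∎

The next proposition is the main step.

**Proposition A.2** *Let Assumption 2 hold, let $F=\prod_kf_{r,k}$ have amplitude $A$, and let $0<\lambda\le1$. There is a law $\rho_r$ for the parameters of $g_r$ such that $\int g_r\,\mathrm d\rho_r=F$ on the design and*
$$
\int\|g_r-F\|_n^2\,\mathrm d\rho_r+\frac\beta n\big\{\mathrm{KL}(\rho_r\|\Pi_r)+\log2\big\}\le\mathcal R_r(A,\lambda).
$$

*Proof.* We drop the index $r$, and write $\Gamma=\Gamma_r(\lambda)$ and $M=nA^2/\beta$.

*Step 1: construction.* Let $m=2^\ell$ be the smallest power of two with $\ell\ge0$ and $m^2\ge M$. Then $1\le m^2\le1+4M$. Since $a=m\sqrt{\beta/n}\ge A$, we can write $F=a\prod_ku_k$ with $\|u_k\|_{\mathcal H_k}\le1$. Put
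$$
u_{k,i}=u_k(x_i^{(k)})\in[-1,1],\qquad L_i=\sum_{k=1}^K(1-u_{k,i}^2)\in[0,K].
$$
Let $S$ consist of $q=\lceil n2^{-K}m^{-2}\rceil$ indices with the smallest values of $L_i$. Set
$$
L=\max_{i\in S}L_i,\qquad t=\Big\lceil\frac{K+m^2\lambda}{1+L/2}\Big\rceil .
$$

Under $\rho$, the precision is $t$ and the anchor $z$ is uniform on $S$. Given $z$, choose $\eta_k\in\{\pm1\}$ with $\eta_ku_{k,z}\ge0$. The coefficient is $a\prod_k\eta_k$, and the $k$-th factor is $\eta_k(u_k+Z_k)$, where the $Z_k$ are independent vectors as in Lemma A.1. Hence $g=a\prod_k(u_k+Z_k)$, which has mean $F$.

*Step 2: variance.* Let $v_{k,i}=\mathrm EZ_{k,i}^2\le1/t\le1$. By independence, the variance of $g(x_i)$ is
$$
V_i=a^2\Big\{\prod_k(u_{k,i}^2+v_{k,i})-\prod_ku_{k,i}^2\Big\}.
$$
At most $q-1\le n2^{-K}m^{-2}$ indices have $L_i<L$. Since $V_i\le a^22^K$, they contribute at most $a^2/m^2=\beta/n$ to $\frac1n\sum_iV_i$.

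For the other indices, telescoping and the inequality $y\le e^{y-1}$ give
$$
V_i\le a^2\sum_kv_{k,i}\prod_{l\ne k}(u_{l,i}^2+v_{l,i})\le a^2e^{1-L_i+K/t}\sum_kv_{k,i}\le a^2e^{2-L/2}\sum_kv_{k,i}.
$$
The last step uses $L_i\ge L$ and $K/t\le1+L/2$. By Lemma A.1, $\frac1n\sum_{i,k}v_{k,i}\le\lambda\Gamma/t$. Also $m^2\lambda/t\le1+L/2\le e^{L/2}$. Therefore
$$
\int\|g-F\|_n^2\,\mathrm d\rho\le\frac\beta n(1+e^2\Gamma). \tag{6}
$$

*Step 3: divergence.* For $z\in S$, the reproducing property gives
$$
\sum_k\big\|\eta_ku_k-\kappa_k(x_z^{(k)},\cdot)\big\|_{\mathcal H_k}^2\le\sum_k2(1-|u_{k,z}|)\le2L_z\le2L .
$$
Each $Z_k$ is symmetric. By Lemma A.1, the conditional divergence of the $K$ factors from their prior is thus at most $tL+\Gamma/2$. The discrete parameters contribute as follows:

- the anchor costs $\log(n/q)\le K\log2+2\log m$;
- the precision costs $t\log2\le t$;
- the coefficient costs $(\ell+1)\log3\le\log3+2\log m$.

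By the chain rule,
$$
\mathrm{KL}(\rho\|\Pi_r)\le(1+L)t+\Gamma/2+K\log2+\log3+4\log m. \tag{7}
$$
The choice of $t$ gives
$$
(1+L)t\le2(K+m^2\lambda)+1+L\le3K+3+8M\lambda ,
$$
and $4\log m\le2\log4+2\log(1+M)$. Combining (6) and (7), the left side of the proposition is at most $\beta/n$ times
$$
8M\lambda+(e^2+\tfrac12)\Gamma+(3+\log2)K+4+\log96+2\log(1+M).
$$
Finally, $e^2+\frac12<8$ and $(3+\log2)K+4+\log96<13K$. ∎

**Proof of Theorem 1.** Let $\rho$ fix the rank at $d$ and draw the terms independently from the laws $\rho_r$. The prior probability of rank $d$ is at least $2^{-d}$, so
$$
\mathrm{KL}(\rho\|\Pi)\le\sum_r\{\mathrm{KL}(\rho_r\|\Pi_r)+\log2\}.
$$
Under $\rho$, the function $g$ has mean $f$, and the variances of its terms add. Hence
$$
\int\|g-f^*\|_n^2\,\mathrm d\rho+\frac\beta n\mathrm{KL}(\rho\|\Pi)\le\|f-f^*\|_n^2+\sum_r\mathcal R_r(A_r,\lambda_r). \tag{8}
$$
Now apply (5). ∎

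**Proof of Corollary 2 and (4).** Take $f=f^*$ and put $M_r=nA_r^2/\beta$. Assumption 3 gives
$$
\sum_j\log\Big(1+\frac{\mu_{r,k,j}}\lambda\Big)\le b\lambda^{-s}\int_0^\infty\log(1+u^{-1/s})\,\mathrm du=C_sb\lambda^{-s}.
$$
If $M_r\ge bK$, choose $\lambda_r=(bK/M_r)^{1/(1+s)}$. Then
$$
M_r\lambda_r=bK\lambda_r^{-s}=(bK)^{\frac1{1+s}}M_r^{\frac s{1+s}}.
$$
If $M_r<bK$, choose $\lambda_r=1$. Then $M_r\le(bK)^{1/(1+s)}M_r^{s/(1+s)}$, and $\Gamma_r(1)\le K$ because each $G_{r,k}/n$ has trace at most one. In both cases, $\log(1+M_r)\le C_sM_r^{s/(1+s)}$. This proves the corollary.

For (4), use the same estimates with $\lambda_r=\max_kM_r^{-1/(1+s_{r,k})}$ if $M_r\ge1$, and $\lambda_r=1$ otherwise. ∎

## B. Proof of Theorem 3

Let $(x_N,y_N)$ be a fresh observation, and condition on all $N$ inputs. Write $\bar g_i=\int[g]\,\mathrm dw_i$ and $\Lambda_i(h)=(y_i-h(x_i))^2$.

Fix $i$, and put $\Delta=[g](x_i)-f^*(x_i)$, $\bar\Delta=\int\Delta\,\mathrm dw_i$ and $c=2\sigma^2/\beta$. The weight $w_i$ does not depend on $\epsilon_i$, and
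$$
\mathrm E_{\epsilon_i}e^{\{\Lambda_i(\bar g_i)-\Lambda_i([g])\}/\beta}=e^{\phi(\Delta)},\qquad \phi(\Delta)=\frac{\bar\Delta^2-\Delta^2+c(\Delta-\bar\Delta)^2}\beta .
$$
On $[-2B,2B]$ we have $(\phi')^2\le16B^2/\beta^2=-\phi''$. Thus $e^\phi$ is concave there, and $\int e^{\phi(\Delta)}\mathrm dw_i\le e^{\phi(\bar\Delta)}=1$. By Jensen's inequality,
$$
\mathrm E\Lambda_i(\bar g_i)\le-\beta\,\mathrm E\log\int e^{-\Lambda_i([g])/\beta}\,\mathrm dw_i .
$$
The right sides telescope. For every $\rho$ not depending on the outputs, this gives
$$
\sum_i\mathrm E\Lambda_i(\bar g_i)\le-\beta\,\mathrm E\log\int e^{-\sum_i\Lambda_i([g])/\beta}\,\mathrm d\Pi\le\int\sum_i\mathrm E\Lambda_i([g])\,\mathrm d\rho+\beta\,\mathrm{KL}(\rho\|\Pi).
$$
Subtract $N\sigma^2$ and divide by $N$. Clipping does not increase the distance to $f^*$. Hence $\frac1N\sum_i\mathrm E(\bar g_i-f^*)^2(x_i)$ is at most the right side of (8), for the design $x_1,\dots,x_N$.

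Now average over the inputs. The prior is symmetric in them, so exchanging $x_i$ and $x_N$ leaves $\bar g_i$ unchanged. Therefore $\mathrm E(\bar g_i-f^*)^2(x_i)=\mathrm E(\bar g_i-f^*)^2(x_N)$. By convexity, the average of these quantities is at least $\mathrm E\|\tilde f-f^*\|_{L_2(P)}^2$.

It remains to average $\Gamma_r$. Let $\hat\Sigma$ and $\Sigma$ be the empirical and population second moment operators on one of the RKHSs. Let $(\varphi_j)$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\mu_j$. Two applications of Jensen's inequality give
$$
\mathrm E\operatorname{tr}\log(I+\hat\Sigma/\lambda)\le\sum_j\mathrm E\log\big(1+\langle\varphi_j,\hat\Sigma\varphi_j\rangle/\lambda\big)\le\sum_j\log(1+\mu_j/\lambda).
$$
The nonzero eigenvalues of $\hat\Sigma$ are those of the normalized Gram matrix, and those of $\Sigma$ are those of the integral operator. ∎

## C. Proof of Theorem 4

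Put $m=A\sqrt n/\sigma$. Then $\psi=\sigma^2\Psi/n$, where
$$
\Psi=\min\big\{d(bK)^{\frac1{1+s}}m^{\frac{2s}{1+s}},\ dm,\ d^2m^2,\ n\big\}.
$$

### C.1. Upper bound

Suppose that the first term is the smallest. Then $bK\le m^{1-s}$, so $K\le m^2$. The term $dK\beta/n$ in Corollary 2 is then dominated by the leading term, and $\hat f$ has risk at most $C_s\psi$.

For the second term, use the kernel $d^{-1}\sum_r\prod_k\kappa_{r,k}$. It is bounded by one, and each element of $\mathcal F(d,A)$ has norm at most $dA$ in its RKHS. Let $\bar\mu_j$ be the eigenvalues of its normalized Gram matrix, so that $\sum_j\bar\mu_j\le1$. Ridge regression with parameter $\lambda$ has risk at most
$$
d^2A^2\max_j\frac{\lambda^2\bar\mu_j}{(\lambda+\bar\mu_j)^2}+\frac{\sigma^2}n\sum_j\frac{\bar\mu_j^2}{(\lambda+\bar\mu_j)^2}\le\frac{\lambda d^2A^2}4+\frac{\sigma^2}{4n\lambda}.
$$
The best $\lambda$ gives $dA\sigma/(2\sqrt n)$. The estimators $0$ and $(y_i)_i$ give the last two terms.

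### C.2. Lower bound

We use the van Trees inequality in the following form. The inner product is the empirical one for fixed inputs, and that of $L_2(P)$ for i.i.d. inputs.

**Lemma C.1** *Let $f_\theta$ be a polynomial in $\theta\in\mathbb R^D$ whose coefficients are bounded functions, and let $y_i=f_\theta(x_i)+\epsilon_i$ with $N(0,\sigma^2)$ noise. Let the coordinates of $\theta$ be independent. Suppose that each is either $N(0,v)$, with information $\mathcal I=1/v$, or has density $\omega^{-1}\cos^2(\pi u/2\omega)$ on $[-\omega,\omega]$, with information $\mathcal I=\pi^2/\omega^2$. Let $\partial$ be the derivative in a coordinate with information $\mathcal I$. For every square integrable $\chi$ and every estimator $\check f$ of bounded norm,*
$$
\mathrm E\langle\check f-f_\theta,\chi\rangle^2\ge\frac{\langle\mathrm E\,\partial f_\theta,\chi\rangle^2}{n\sigma^{-2}\,\mathrm E\|\partial f_\theta\|^2+\mathcal I}.
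$$

*Proof.* Let $U$ be the derivative, in that coordinate, of the log joint density of $\theta$ and the data. It is the prior score plus $\sigma^{-2}\sum_i\epsilon_i\,\partial f_\theta(x_i)$, so $\mathrm EU^2$ is the denominator. Integration by parts gives $\mathrm E[\langle\check f-f_\theta,\chi\rangle U]=\langle\mathrm E\,\partial f_\theta,\chi\rangle$. Apply the Cauchy–Schwarz inequality. ∎

Boundedness of $\check f$ is no restriction, since projection onto the ball of radius $dA$ does not increase the loss on $\mathcal F(d,A)$.

*Step 1: a family of problems.* Take positive integers $p,d',K',J$ with $pd'\le d$, $K'\le K$ and $D=d'K'J\le n$. Let $\mathcal X_k=\{1,\dots,n\}$ and $x_i=(i,\dots,i)$. From the discrete cosine basis, choose $D$ vectors $\chi_{r,k,j}$, indexed by $r\le d'$, $k\le K'$, $j\le J$. They are orthonormal for $\|\cdot\|_n$ and bounded by $\sqrt2$. Define
$$
\alpha=1-\frac1{2K'},\qquad \mu=\min\Big\{\Big(\frac b{2J}\Big)^{1/s},\frac1{4K'J}\Big\},
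$$
$$
\kappa_{r,k}(i,i')=\alpha+\mu\sum_{j=1}^J\chi_{r,k,j}(i)\chi_{r,k,j}(i').
$$
The diagonal is at most $\alpha+2\mu J\le1$. The normalized Gram matrix has rank at most $J+1$. Its first eigenvalue is at most $1$, and by interlacing the others are at most $\mu$. Hence Assumptions 2 and 3 hold. Use each of these $d'$ rows of kernels for $p$ of the $d$ terms, and let all remaining kernels be the constant $1$.

Give the coordinates $\theta_{r,k,j}$ the squared cosine density with $\omega^2=1/(2K'J)$, and put
$$
u_{r,k}=\alpha+\sqrt\mu\sum_j\theta_{r,k,j}\chi_{r,k,j},\qquad f_\theta=pA\sum_{r\le d'}\prod_{k\le K'}u_{r,k}.
$$
Then $\|u_{r,k}\|_{\mathcal H_{r,k}}^2\le\alpha+J\omega^2=1$. Thus $|u_{r,k}|\le1$ and $f_\theta\in\mathcal F(d,A)$.

For the coordinate $(r,k,j)$,
$$
\mathrm E\,\partial f_\theta=pA\sqrt\mu\,\alpha^{K'-1}\chi_{r,k,j},\qquad \|\partial f_\theta\|_n^2\le p^2A^2\mu,
$$
and $\alpha^{K'-1}\ge1/2$. Lemma C.1 and Bessel's inequality yield
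$$
\mathfrak M\ge\frac{\sigma^2D}{4n}\cdot\frac Q{Q+2\pi^2},\qquad Q=\frac{p^2m^2\mu}{K'J}. \tag{9}
$$

*Step 2: the case $dm\le1$.* Take $d'=K'=J=1$ and $p=d$. Then $c_sd^2m^2\le Q\le1$, and (9) gives $\mathfrak M\ge c_s\psi$.

*Step 3: the case $dm>1$.* Here $\Psi\ge1$. For the first term of $\Psi$, this follows from $m^{2s/(1+s)}\ge\min(m,1)$. Take
$$
d'=\min(d,\lfloor\Psi\rfloor),\quad K'=\min\Big(K,\Big\lfloor\frac\Psi{d'}\Big\rfloor\Big),\quad J=\Big\lfloor\frac\Psi{d'K'}\Big\rfloor,\quad p=\Big\lfloor\frac d{d'}\Big\rfloor .
$$
Then $\Psi/2\le D\le\Psi\le n$, so by (9) it suffices to show that $Q\ge c_s$. Since $pd'\ge d/2$ and $D\le dm$, we have $pm/(K'J)\ge1/2$. There are three cases.

- If $\mu=1/(4K'J)$, then $Q\ge1/16$.
- If $\mu=(b/2J)^{1/s}$ and $J=1$, then $Q\ge2^{-1/s}p^2m^2/K'\ge2^{-1/s}/4$.
- If $\mu=(b/2J)^{1/s}$ and $J\ge2$, then $\Psi\ge2d'K'$, which forces $d'=d$ and $K'=K$. The first term of $\Psi$ gives $KJ\le(bK)^{1/(1+s)}m^{2s/(1+s)}$, that is, $m^2\ge KJ(J/b)^{1/s}$. Hence $Q\ge2^{-1/s}$. ∎

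## D. Proof of Theorem 5

Let $\mathcal H$ be the RKHS of $\kappa$, and let $e_j$ be its orthonormal eigenfunctions in $L_2(P_0)$. We write $\|\cdot\|$ for $L_2$ norms. Let $\varepsilon_n^2$ denote the expression in the theorem without the factor $1+o(1)$. Fix a small $\zeta>0$. In both bounds we let $n\to\infty$ first and $\zeta\to0$ afterwards.

### D.1. Upper bound

**Lemma D.1** *For $p\in[0,1]^K$,*
$$
\sum_k\sqrt{p_k}\prod_{l\ne k}\sqrt{1-p_l}\le\sqrt K\,(1-1/K)^{(K-1)/2}.
$$

*Proof.* Write $p_k=\sin^2\vartheta_k$ with $\vartheta_k\in[0,\pi/2]$. As a function of two of the angles, the left side equals $c\sin(\vartheta_1+\vartheta_2)+c'\cos\vartheta_1\cos\vartheta_2$ with $c,c'\ge0$. Replacing both angles by their mean does not decrease it. A maximizer with the smallest $\sum_k\vartheta_k^2$ therefore has equal angles. Finally, $K\sqrt p\,(1-p)^{(K-1)/2}$ is largest at $p=1/K$. ∎

*Step 1: cells.* Put $\delta=\varepsilon_n^{3/4}$. By the Arzelà–Ascoli theorem, finitely many closed sup-norm balls of radius $\zeta$ cover the unit ball of $\mathcal H$. In $L_2$, this unit ball is an ellipsoid with semi-axes $O(j^{-1/(2s)})$. Such an ellipsoid is covered by $\exp O(\delta^{-2s})$ closed balls of radius $\delta$ (Carl & Stephani, 1990, Section 1.3).

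A *cell* is a nonempty intersection of the unit ball with one ball of each kind. It is closed and convex in $\mathcal H$, so it has an element $g$ of minimal norm. Every $u$ in the cell satisfies $\langle u-g,g\rangle_{\mathcal H}\ge0$. Thus $h=u-g$ obeys
$$
\|h\|_{\mathcal H}^2\le p:=1-\|g\|_{\mathcal H}^2,\qquad \|h\|\le2\delta,\qquad \|h\|_\infty\le2\zeta .
$$
Let $\mathcal C$ be the set of assignments of a cell to each pair $(r,k)$. Then $\log|\mathcal C|=O(\delta^{-2s})=o(n\varepsilon_n^2)$.

*Step 2: linearization.* Fix an assignment, and let $f^*=A\sum_r\prod_ku_{r,k}$ with each factor in its cell. Put $f_0=A\sum_r\prod_kg_{r,k}$. Then $\|f^*-f_0\|_\infty\le2dKA\zeta$, and
$$
f^*=f_0+A\sum_{r,k}h_{r,k}\prod_{l\ne k}g_{r,l}+f_2 .
$$
Each term of $f_2$ contains at least two factors $h$. Since the coordinates are independent, $\|f_2\|=O(\delta^2)=o(\varepsilon_n)$.

With the convention $0/0=0$, define
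$$
\tilde g_{r,k}=\frac{g_{r,k}}{\sqrt{\mu_1}\|g_{r,k}\|_{\mathcal H}},\qquad a_{r,k}=A\mu_1^{\frac{K-1}2}\sqrt{p_{r,k}}\prod_{l\ne k}\sqrt{1-p_{r,l}},\qquad S=d\sqrt KA_* .
$$
Then $\|\tilde g_{r,k}\|\le1$, and $\sum_{r,k}a_{r,k}\le S$ by Lemma D.1. Consider the compact operator
$$
T:\mathcal H^{dK}\to L_2(P),\qquad T\xi=\sum_{r,k}\sqrt{Sa_{r,k}}\;\xi_{r,k}\prod_{l\ne k}\tilde g_{r,l},
$$
which depends only on the assignment. The linear term above equals $T\xi$ for $\xi_{r,k}=\sqrt{a_{r,k}/(Sp_{r,k})}\,h_{r,k}$. This $\xi$ has norm at most one.

*Step 3: the spectrum.* Consider those $\xi$ for which each $\xi_{r,k}$ is orthogonal in $L_2(P_0)$ to $1$ and to $g_{r,k}$. They form a subspace of codimension at most $2dK$. On it, the terms of $T\xi$ are orthogonal, so $\|T\xi\|^2\le\sum_{r,k}Sa_{r,k}\|\xi_{r,k}\|^2$.

Let $\gamma_i$ be the squared singular values of $T$ in decreasing order. By the min–max principle, $\gamma_{i+2dK}$ is at most the $i$-th largest of the numbers $Sa_{r,k}\mu_j$. For $\nu>0$, put $w_i=(1-\nu/\sqrt{\gamma_i})_+$.

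We have $\mu_j\le((1+\zeta)b/j)^{1/s}$ for all but finitely many $j$, and $\int_0^1(1-u^{1/(2s)})^2\,\mathrm du=I_s/s$. Comparing sums with integrals, and then using concavity of $a\mapsto a^s$, we get
$$
\sum_iw_i^2\le O(1)+\frac{(1+\zeta)bI_s}{s\nu^{2s}}\sum_{r,k}(Sa_{r,k})^s\le O(1)+\frac{(1+\zeta)bI_s}{s\nu^{2s}}\,d^{1+s}KA_*^{2s}. \tag{10}
$$
The $O(1)$ term is uniform over assignments.

*Step 4: one estimator per assignment.* Let $\varphi_i$ be the left singular functions of $T$. From the first $n_1=\lfloor(1-\zeta)n\rfloor$ observations, form
$$
f_0+\sum_iw_i\hat\theta_i\varphi_i,\qquad \hat\theta_i=\frac1{n_1}\sum_{j\le n_1}(y_j-f_0(x_j))\varphi_i(x_j).
$$
Suppose that the assignment contains the factors of $f^*$. Then $\hat\theta_i$ is unbiased for $\langle f^*-f_0,\varphi_i\rangle$, with variance at most $\{\sigma^2+(2dKA\zeta)^2\}/n_1$. The bias of the estimator has norm at most $\nu+\|f_2\|$, because $(1-w_i)\sqrt{\gamma_i}\le\nu$.

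Choose $\nu$ by
$$
\nu^{2(1+s)}=I_s\,b\,d^{1+s}KA_*^{2s}\,\sigma^2/n,
$$
so that $(1+1/s)\nu^2=\varepsilon_n^2$. By (10), the risk is at most $(1+O(\zeta)+o(1))\varepsilon_n^2$, uniformly in $f^*$.

*Step 5: selection.* Clip all these estimators to $[-B,B]$ with $B=dA$, and call the results $f_c$, $c\in\mathcal C$. Select $\hat c$ by least squares on the remaining $n_2\ge\zeta n$ observations.

Condition on the first part of the sample. Put $\Delta_c=f_c-f^*$, $X_c=\Delta_c(x)^2-2\epsilon\Delta_c(x)$ and $\tau=\zeta/(2\sigma^2+2B^2)$. Using $|\Delta_c|\le2B$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain
$$
\mathrm Ee^{-\tau X_c}=\mathrm Ee^{-\tau(1-2\sigma^2\tau)\Delta_c(x)^2}\le e^{-\tau(1-\zeta)\|\Delta_c\|^2}.
$$
Let $\bar X_c$ be the average of $X_c$ over the second part of the sample. The exponential moment bound gives
$$
\mathrm E\max_c\big\{(1-\zeta)\|\Delta_c\|^2-\bar X_c\big\}\le\frac{\log|\mathcal C|}{\tau n_2}=o(\varepsilon_n^2).
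$$
Since $\hat c$ minimizes $\bar X_c$, we also have $\mathrm E\bar X_{\hat c}\le\min_c\|\Delta_c\|^2$. Hence $f_{\hat c}$ has risk at most $(1+O(\zeta)+o(1))\varepsilon_n^2$ on $\mathcal F(d,A)$.

### D.2. Lower bound

Define
$$
J=b^{\frac1{1+s}}\Big(\frac{nA_*^2}{K\sigma^2I_s}\Big)^{\frac s{1+s}},\qquad v_j=\frac{\sigma^2}{nA_*^2}\Big\{\Big(\frac Jj\Big)^{\frac1{2s}}-1\Big\}\quad(\zeta J\le j<J).
$$
For large $n$, all these indices exceed one. With independent $\theta_{r,k,j}\sim N(0,v_j)$, put
$$
u_{r,k}=\sqrt{\mu_1(1-1/K)}\,e_1+\sum_j\theta_{r,k,j}e_j,\qquad f_\theta=A\sum_r\prod_ku_{r,k}.
$$

*Step 1: the prior concentrates on the class.* We have $\|u_{r,k}\|_{\mathcal H}^2=1-1/K+\sum_j\theta_{r,k,j}^2/\mu_j$. Moreover,
$$
\sum_j\frac{v_j}{\mu_j}\to\frac1{KI_s}\int_\zeta^1\big(u^{\frac1{2s}}-u^{\frac1s}\big)\,\mathrm du<\frac1K,\qquad \max_j\frac{v_j}{\mu_j}=O(1/J).
$$
By the Chernoff bound for weighted chi-square sums, $f_\theta\notin\mathcal F(d,A)$ has probability $O(e^{-cJ})$ for some $c>0$. We may assume $\|\check f\|\le dA$, and $\mathrm E\|f_\theta\|^4=O(1)$. By the Cauchy–Schwarz inequality, this event contributes $o(\varepsilon_n^2)$ to the Bayes risk. It therefore suffices to bound the Bayes risk from below.

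*Step 2: one coordinate.* Let $\chi_{r,k,j}=e_j(x_{r,k})\prod_{l\ne k}e_1(x_{r,l})$. For the coordinate $(r,k,j)$, we have $\mathrm E\,\partial f_\theta=A_*\chi_{r,k,j}$. Since $\sum_jv_j\to0$, we also have $\mathrm E\|\partial f_\theta\|^2=(1+o(1))A_*^2$. Lemma C.1 gives, uniformly in the coordinate,
$$
\mathrm E\langle\check f-f_\theta,\chi_{r,k,j}\rangle^2\ge(1-o(1))\frac{\sigma^2}n\Big\{1-\Big(\frac jJ\Big)^{\frac1{2s}}\Big\}.
$$

*Step 3: summation.* For fixed $r$, the functions $\chi_{r,k,j}$ are orthonormal. For different $r$, their inner products are products of means. Their Gram matrix is thus at most $I+\mathbf m\mathbf m^\top$, where $\mathbf m$ is the vector of means, and
$$
|\mathbf m|^2\le dK\sum_{j\ge\zeta J}\langle e_j,1\rangle^2\to0 .
$$
So Bessel's inequality holds up to a factor $1+o(1)$, and
$$
\mathrm E\|\check f-f_\theta\|^2\ge(1-o(1))\frac{dK\sigma^2J}n\int_\zeta^1\big(1-u^{\frac1{2s}}\big)\,\mathrm du .
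$$
As $\zeta\to0$, the integral tends to $1/(1+2s)$. Substituting $J$ shows that $dK\sigma^2J/\{(1+2s)n\}=\varepsilon_n^2$. ∎
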